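# How Many Samples Does Action Persistence Save? Minimax Rates for Batch Reinforcement Learning at Every Control Frequency

Claude

*Autonomous unpublished manuscript*

## Abstract

Repeating each action for $k$ steps is believed to make reinforcement learning statistically easier. We determine by how much, for systems with known additive noise and unknown, arbitrarily rough dynamics and rewards. On a finite state space, persistence multiplies the minimax sample complexity by the probability that two independent noise trajectories, observed at random times of one holding interval, occupy the same state. For diffusive systems in dimension $d\neq4$, controlled $F$ times per episode, regret $\varepsilon$ takes $\Theta(F^{d/2}\varepsilon^{-\max\{2,d/2\}})$ episodes' worth of one-step transitions. A logarithmic factor appears at $d=4$. The upper and lower bounds match up to constants that do not depend on the base time step. We also prove an oracle inequality for selecting the persistence from the batch. Finally, for Lipschitz systems and $T$ episodes' worth of data, we show that raising the frequency stops paying at $F\asymp T^{2/(d+2)}$.

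## 1. Introduction

Many control problems evolve in continuous time, and a Reinforcement Learning (RL) agent must be told how often to act. A high frequency allows finer control. It also shrinks the effect of each decision, until that effect is lost in the noise (Tallec et al., 2019).

Metelli et al. (2020) studied this tension in batch RL through *action persistence*: the data are transitions of a finely discretized base process, and the learned policy holds each action for $k$ steps. They split the error into the loss caused by persistence and the error of learning the best persistent policy, and argued that the second term decreases with $k$. Their experiments support this view. Their bound, however, contains regression errors and concentrability coefficients that change with $k$, and they note that these are hard to compare. The premise of the trade-off was therefore left unproved: *does a lower control frequency reduce the number of samples needed, and by how much?*

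In this paper we answer this question with matching upper and lower bounds. We consider systems in which one action perturbs a known additive noise only slightly, as in a discretized diffusion with controlled drift. We assume no smoothness of the dynamics, rewards or policies, and no function class.

The mechanism is that the noise moves the state while an action is held. The value of holding an action thus depends on an average of the unknown model, and the cost of estimating this average is governed by intersections of noise trajectories. The difficulty is to exploit this when the batch is too small to estimate the model at any state, since the averaging itself depends on the unknown dynamics.

We first reduce learning to the estimation of a *score* for each held action (Section 3). We then state the minimax rate, which has a phase transition in dimension four (Section 4). The rate is attained by a new algorithm, *Persistent Residual Iteration* (Section 5). We use it to select the persistence and to locate the optimal frequency of Lipschitz systems (Section 6). Related works and open questions follow (Sections 7 and 8). All proofs are in Appendix A.

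## 2. Preliminaries

**Noise.** The state space $\mathcal S$ is a finite abelian group or a torus, with uniform probability measure $\mu$. The noise kernel is $Gf(s)=\mathbb Ef(s+W)$, where $W$ is symmetric. Its eigenfunctions are the characters $\chi_j$. We assume that its eigenvalues $1=\lambda_1\ge\lambda_2\ge\dots$ are nonnegative and summable, as for lazy random walks and Gaussian noise. Let
$$\theta_i=\sum_j\lambda_j^i,\qquad \theta_0=|\mathcal S|\in[1,\infty].$$
This sequence is nonincreasing and at least $1$. When $\theta_i<\infty$, the kernel $G^i$ has a density $G^i(s,s')\le\theta_i$ with respect to $\mu$. Such densities satisfy $\int G^i(s,s')G^{i'}(s,s')\,\mu(\mathrm ds')=\theta_{i+i'}$.

**Markov Decision Processes.** An episode lasts one unit of time and has $H$ steps of length $\Delta=1/H$. The action set is finite, with $|\mathcal A|\ge2$. Action $a$ in state $s$ yields a next state drawn from $P(\cdot|s,a)$ and a reward $R$ with mean $\Delta r(s,a)$. For a kernel $K$ we write $\operatorname{Var}_Kf=Kf^2-(Kf)^2$. Kernels act on functions of $(s,a)$ with $a$ fixed.

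**Assumption 2.1 (Weak control).** For a constant $\kappa\ge1$, at every $(s,a)$ we have $|r|\le1$, $\mathbb ER^2\le2\Delta$, and, for all bounded measurable $f$,
$$|Pf-Gf|^2\le\kappa^2\Delta\operatorname{Var}_Gf,\qquad \operatorname{Var}_Pf\le\kappa^2(\operatorname{Var}_Gf+\operatorname{Var}_{G^2}f).$$

The first inequality says that $\chi^2(P\|G)\le\kappa^2\Delta$. The second holds if $P\le\kappa^2G$ or $P\le\kappa^2G^2$.

The main example is the *Gaussian model* on $\mathbb R^d/\mathbb Z^d$:
$$S'=S+\Delta\,b(S,A)+W,\qquad W\sim\mathcal N(0,\Delta I),\tag{1}$$
with any measurable drift $|b|\le1$. Here $\chi^2(P\|G)\le e^\Delta-1$ and $P\le2^{d/2}e^{1/2}G^2$, so $\kappa^2=2^{d/2+1}$ suffices.

We say that $G$ *has dimension* $d>0$ if, for a constant $c_0$,
$$c_0^{-1}(i\Delta)^{-d/2}\le\theta_i\le c_0(i\Delta)^{-d/2},\qquad1\le i\le2H.$$
The noise in (1) has dimension $d$, since $\theta_i=\sum_{v\in\mathbb Z^d}e^{-2\pi^2|v|^2i\Delta}$.

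**Persistence.** Let $k$ divide $H$. The *decision times* $\tau$ are the multiples of $k$ in $[0,H)$. A $k$-persistent policy draws an action from $\pi_\tau(\cdot|S_\tau)$ and holds it for $k$ steps. The holding time is $h=k\Delta$ and the *control frequency* is $F=1/h$. We write $V^\pi(s)$ for the expected total reward from $s$, and $V_k^*(s)$ for its maximum over $k$-persistent policies.

**Batch Learning.** The learner knows $G$ and $\kappa$. It receives $n=TH$ independent base transitions $(S,A,R,S')$, with $(S,A)$ uniform and $T$ a positive integer. The batch is thus worth $T$ episodes, and it is the same for every $k$. The minimax regret at persistence $k$ is
$$\mathfrak R_k(T)=\inf_{\widehat\pi}\ \sup_{\mathcal M}\ \sup_s\ \mathbb E\big[V_k^*(s)-V^{\widehat\pi}(s)\big].$$
The infimum is over learners that return $k$-persistent policies, and $\mathcal M$ ranges over the MDPs satisfying Assumption 2.1.

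## 3. Persisting Actions under Noise

Let $Q_t(s,a)$ be the optimal return from step $t$ when $a$ is held until the next decision time. Set $V_\tau=\max_aQ_\tau$ and $V_H=0$. The *continuation* $u_t$ is $V_{t+1}$ if $k$ divides $t+1$, and $Q_{t+1}$ otherwise.

With $D=(P-G)/\Delta$, we define the *gain* $g_t$ and the *score* $Y_\tau$ by
$$g_t=r+Du_t,\qquad Y_\tau=\frac1k\sum_{i=0}^{k-1}G^ig_{\tau+i},\qquad y_\tau=\max_aY_\tau(\cdot,a).$$
Let $q_t=k-(t\bmod k)$ be the number of steps left in the current holding interval.

**Lemma 3.1.** *We have $V_\tau-Q_\tau=h(y_\tau-Y_\tau)$, $V_k^*=h\sum_\tau G^\tau y_\tau$, and*
$$u_t=\Delta\sum_{l=0}^{q_t-2}G^lg_{t+1+l}+h\sum_{\tau>t}G^{\tau-t-1}y_\tau.\tag{2}$$

For a random function $X$, let $\|X\|=\sup_{s,a}(\mathbb EX(s,a)^2)^{1/2}$.

**Lemma 3.2.** *Let $\widehat Y_\tau$ be estimates with $\|\widehat Y_\tau-Y_\tau\|\le\delta$ for all $\tau$. From every state, the policy that is greedy with respect to $\widehat Y$ has expected regret at most $2e^{\kappa^2/2}|\mathcal A|^{1/2}\delta$. Moreover, $\widehat V=h\sum_\tau G^\tau\max_a\widehat Y_\tau$ satisfies $\|\widehat V-V_k^*\|\le|\mathcal A|^{1/2}\delta$.*

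## 4. Bounding the Minimax Regret

Define
$$\varepsilon_k(T)^2=\frac1{k^2}\sum_{i=0}^{k-1}(2i+1)\min\Big\{1,\frac{\theta_i}T\Big\}.\tag{3}$$

**Theorem 4.1 (Minimax Regret under Persistence).** *Suppose that either*

*(a) $T\ge|\mathcal S|$, or*

*(b) $G$ has dimension $d$ and $H\ge\max\{T,T^{2/d}\}$.*

*Then, for every $k$ dividing $H$,*
$$c\,\varepsilon_k(T)\le\mathfrak R_k(T)\le C\,\varepsilon_k(T).$$
*The constants $c,C>0$ depend only on $\kappa$ and $|\mathcal A|$, and in case (b) also on $d$ and $c_0$.*

Case (a) allows any noise. It begins at the batch size below which the regret at persistence $1$ stays above a constant. For independent noise trajectories $X,X'$ started at the same state, define the *effective number of states*
$$\Theta_k=\frac{|\mathcal S|}{k^2}\,\mathbb E\,\#\{(i,i'):0\le i,i'<k,\ X_i=X'_{i'}\}.$$

**Corollary 4.1.** *In case (a), $\mathfrak R_k(T)\asymp\sqrt{\Theta_k/T}$.*

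We have $\Theta_1=|\mathcal S|$ and $|\mathcal S|/k^2\le\Theta_k\le|\mathcal S|$. So persistence saves at most a factor of order $k^2$ in samples, and it saves nothing when $W=0$. For the lazy walk on $(\mathbb Z/N\mathbb Z)^d$ with $k\le N^2$, we have $\theta_i\asymp|\mathcal S|(i+1)^{-d/2}$. The saving is then of order $k^{d/2}$ for $d\le3$, $k^2/\log(2k)$ for $d=4$, and $k^2$ for $d\ge5$.

Case (b) is the near-continuous regime. It allows infinitely many states.

**Corollary 4.2.** *In case (b), $\mathfrak R_k(T)\asymp1$ if $F\ge T^{2/d}$. If $F\le T^{2/d}$, then*
$$\mathfrak R_k(T)\asymp\begin{cases}F^{d/4}\,T^{-1/2}&d<4,\\[2pt] F\,T^{-1/2}\sqrt{1+\log(\sqrt T/F)}&d=4,\\[2pt] F\,T^{-2/d}&d>4.\end{cases}$$

The lower bounds come from a result that needs neither (a) nor (b).

**Proposition 4.1.** *Let $\bar\lambda_j=\frac1k\sum_{i<k}\lambda_j^i$ and $e_k^2=\frac1T\sum_{j\le\min\{T,|\mathcal S|\}}\bar\lambda_j^2$. Then $\mathfrak R_k(T)\ge e_k/512$.*

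In the Gaussian model $e_1=1$ for every $T$, so no batch size gives small worst-case regret at persistence $1$. At any fixed frequency, in the near-continuous regime and for $d\le3$, the same class is learnable at the parametric rate $T^{-1/2}$.

**Remark 4.1.** Some hypothesis is needed in Theorem 4.1. Appendix A.2 gives a noise with $|\mathcal S|\gg T$ for which $\mathfrak R_k(T)$ is at least of order $\varepsilon_k(T)^{1/2}$.

## 5. Persistent Residual Iteration

The algorithm alternates between $g_t=r+Du_t$ and Equation (2), using fresh samples in each round. It estimates a gain by placing the observed residuals at the sampled states. This estimate is a sum of point masses, and it is used only after smoothing by some $G^i$. We call $i$ the *lag*, and write
$$x_i=(i+1)\Delta,\qquad z_i=(i+1)/k=x_i/h.$$

Dropping short lags reduces variance and adds bias. To balance the two in every dimension, we keep a separate estimate $\widehat g_t^{(i)}$ for each lag $i$ at which $g_t$ will be used. An estimate that will be smoothed heavily can tolerate a noisier continuation, so it drops fewer lags.

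> **Algorithm 1: Persistent Residual Iteration (PRI)**
>
> **Input:** persistence $k$, the batch, accuracy $\varepsilon>0$, integer cutoff $0\le m\le k/2$, exponent $p\ge4$, constant $\Lambda\ge2$.
>
> Set $\alpha=\frac{p-3}{p-2}$ and $I=\{0\le i<k:\ i\ge m\text{ or }x_i>\varepsilon^2\}$. Set $L=\max\{0,\lfloor\log_2(1/\varepsilon)\rfloor\}$. Initialize all $\widehat g_t^{(i)}$ and $\widehat Y_\tau$ to zero.
>
> **For** $\ell=L,L-1,\dots,1$, take $n_\ell=\lfloor4^{-\ell}n\rfloor$ unused transitions and set $\varepsilon_\ell=2^\ell\varepsilon$.
>
> *Phase 1.* For all $t$ and all $i\in I$ with $i\le t\bmod k$, set $\Omega_i=\{l:x_l>\Lambda\varepsilon_\ell^2z_i^{-\alpha}\}$ and
> $$\widehat u_t^{(i)}=\Delta\sum_{l\in\Omega_i,\ l\le q_t-2}G^l\widehat g^{(l)}_{t+1+l}+h\sum_{\tau>t}G^{\tau-t-1}\max_a\widehat Y_\tau.$$
> *Phase 2.* For the same $t,i$, summing over the transitions of this round, set
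> $$\widehat g_t^{(i)}(\cdot,a)=\frac{|\mathcal A|}{n_\ell\Delta}\sum_{(S,A,R,S'):\,A=a}\Big[R+\widehat u_t^{(i)}(S',a)-G\widehat u_t^{(i)}(S,a)\Big]\delta_S.$$
> *Phase 3.* For all $\tau$, set $\widehat Y_\tau=\frac1{k-m}\sum_{i=m}^{k-1}G^i\widehat g^{(i)}_{\tau+i}$.
>
> **Output:** $\widehat Y$ and its greedy policy.

Here $G^i\delta_S$ is the function $G^i(\cdot,S)$. On a finite state space, PRI runs in time polynomial in $n$, $|\mathcal S|$ and $|\mathcal A|$.

### 5.1 Theoretical Analysis

The bias of the cutoff in Phase 3 is
$$B_m=\max_\tau\Big\|Y_\tau-\frac1{k-m}\sum_{i=m}^{k-1}G^ig_{\tau+i}\Big\|_\infty.$$

**Theorem 5.1 (Error Propagation for PRI).** *There are constants $\Lambda$ and $C$, depending only on $\kappa,|\mathcal A|,p$, with the following property. Suppose that Assumption 2.1 holds and that*
$$\sum_{i=0}^{k-1}(2i+1)\theta_{\max\{i,m\}}\le k^2T\varepsilon^2,\tag{H1}$$
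$$\theta_i\le T\big(\varepsilon\sqrt h/x_i\big)^{p/2}\quad\text{for all }i\in I.\tag{H2}$$
*Then $\|\widehat Y_\tau-Y_\tau\|\le C(\varepsilon+B_m)$ for all $\tau$. Moreover, $B_m\le Cm/k$.*

The estimated gains are not pointwise accurate, so their errors cannot be propagated in the usual norms. The proof tracks only the second moments of their averages along the noise. The key fact, Lemma A.4(ii), is that these moments remain controlled after applying the unknown operator $D$.

## 6. Persistence Selection

The trade-off between the two sources of error can be resolved from the batch alone, without knowing the loss caused by persistence.

**Theorem 6.1 (Oracle Inequality).** *Assume (a) or (b). Fix an initial state $s$ and a set $\mathcal K$ of divisors of $H$. There is a learner that selects a persistence in $\mathcal K$ and returns a policy $\widehat\pi$ such that, under Assumption 2.1,*
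$$\mathbb E\big[V_1^*(s)-V^{\widehat\pi}(s)\big]\le\min_{k\in\mathcal K}\Big\{V_1^*(s)-V_k^*(s)+C\sqrt{\log(2T|\mathcal K|)}\ \varepsilon_k(T)\Big\}.$$

The learner maximizes a penalized median of value estimates produced by PRI.

Regularity makes the first term explicit. Consider the Gaussian models in which $b(\cdot,a)$ and $r(\cdot,a)$ are also $1$-Lipschitz. Let $\mathfrak L_k(T)$ be the minimax value of $\sup_s\mathbb E[V_1^*(s)-V^{\widehat\pi}(s)]$ over this class, for learners that return $k$-persistent policies.

**Theorem 6.2 (Optimal Control Frequency).** *Let $F^*=T^{2/(d+2)}$. With constants depending only on $d$ and $|\mathcal A|$:*

*(i) if $k\ge2$ and $F\le F^*$, then $\mathfrak L_k(T)\asymp F^{-1/2}$;*

*(ii) for every $k$, $\mathfrak L_k(T)\ge c\,(F^*)^{-1/2}$.*

The total error therefore improves with the frequency up to $F^*$ and no further. For $d\le3$, $F^*$ is where the loss $F^{-1/2}$ meets the rate $F^{d/4}T^{-1/2}$ of Corollary 4.2. Hence, in case (b) with $d\le3$, if some candidate has frequency of order $F^*$, the learner of Theorem 6.1 attains the optimal Lipschitz rate up to its logarithmic factor without being told of any smoothness.

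## 7. Related Works

**Action Persistence.** Our question comes from Metelli et al. (2020), and the recursion behind Lemma 3.1 is a finite-horizon form of their factorization of the persistent Bellman operator. Later work studies frame-skipping (Kalyanakrishnan et al., 2021) and repetition for exploration and online learning (Dabney et al., 2021; Sabbioni et al., 2023). The loss from holding actions in a known model is treated by Krylov (1999) and Jakobsen et al. (2019) for diffusions, and by Zhong and Ouyang (2026) for jump processes. We need only an elementary case of such bounds. To our knowledge, no earlier work determines the minimax regret as a function of the persistence.

**Statistics of Continuous-time RL.** Zhang et al. (2023) find the optimal step size for Monte Carlo evaluation in linear-quadratic systems. Bayraktar and Kara (2023) balance upper bounds on sample complexity and approximation error for discretized Q-learning. The closest works in mechanism are those of Mou (2025; 2026), who uses ellipticity to obtain guarantees for function approximation that survive as the time step vanishes. The first of these also identifies a variance term that can grow sublinearly in the number of features. Blanchet et al. (2026) give conditions for online regret bounds that are uniform in the frequency. We instead quantify what frequency costs when no function class is available.

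**Techniques.** Known passive dynamics appear in Todorov (2006). Picard iteration with geometrically varying sample sizes is used for semilinear equations by E et al. (2021). Our coupled cutoffs are a time-domain analogue of the hyperbolic truncation that Robins et al. (2008) use for nonlinear functionals. Lemma A.1 is a classical projection inequality (see Dembo et al., 2001). The critical role of dimension four for intersections of random walks is also classical (Lawler, 1991). The lower bounds adapt the two-point and Assouad methods (Tsybakov, 2009). Penalized selection in batch RL is studied by Farahmand and Szepesvári (2011).

## 8. Open Questions

**Other Noises.** We do not determine the rate for every noise when $T<|\mathcal S|$. By Remark 4.1, a general formula needs at least one more term. Unknown or action-dependent volatility is also outside our results.

**Other Batches.** We assume a finite horizon and independent, uniformly sampled transitions. Trajectory data, partial coverage and discounting remain to be treated. Our constants grow rapidly with $\kappa$ and $|\mathcal A|$, and we have not optimized them.

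**Fitted Q-Iteration.** PRI uses $G$ explicitly. We do not know whether Persistent Fitted Q-Iteration (Metelli et al., 2020) attains the same rates with a generic regressor.

## 9. Discussion and Conclusions

For weakly controlled systems with additive noise, the statistical benefit of persistence is a property of the learning problem, and Equation (3) gives its size in the tabular and near-continuous regimes. A lower frequency makes the best available policy easier to learn, because the noise averages the unknown model during each holding interval. This does not make a faster actuator harmful, since it can always imitate a slower one. It means that a given batch supports only a limited frequency, and that a suitable frequency can be selected from the batch itself.

## References

- Bayraktar, E. and Kara, A. D. Approximate Q learning for controlled diffusion processes and its near optimality. *SIAM J. Math. Data Sci.*, 2023.
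- Blanchet, J., Hao, L., and Xu, R. Frequency-uniform log-regret reinforcement learning for diffusions. arXiv:2610.36758, 2026.
- Dabney, W., Ostrovski, G., and Barreto, A. Temporally-extended ε-greedy exploration. *ICLR*, 2021.
- Dembo, A., Kagan, A., and Shepp, L. A. Remarks on the maximum correlation coefficient. *Bernoulli*, 2001.
- E, W., Hutzenthaler, M., Jentzen, A., and Kruse, T. Multilevel Picard iterations for solving smooth semilinear parabolic heat equations. *Partial Differ. Equ. Appl.*, 2021.
- Farahmand, A. and Szepesvári, C. Model selection in reinforcement learning. *Machine Learning*, 2011.
- Jakobsen, E. R., Picarelli, A., and Reisinger, C. Improved order 1/4 convergence for piecewise constant policy approximation of stochastic control problems. *Electron. Commun. Probab.*, 2019.
- Kalyanakrishnan, S. et al. An analysis of frame-skipping in reinforcement learning. arXiv:2102.03718, 2021.
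- Krylov, N. V. Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies. *Electron. J. Probab.*, 1999.
- Lawler, G. F. *Intersections of Random Walks*. Birkhäuser, 1991.
- Metelli, A. M., Mazzolini, F., Bisi, L., Sabbioni, L., and Restelli, M. Control frequency adaptation via action persistence in batch reinforcement learning. *ICML*, 2020.
- Mou, W. Statistical guarantees for continuous-time policy evaluation: blessing of ellipticity and new tradeoffs. arXiv:2502.04297, 2025.
- Mou, W. Continuous-time reinforcement learning: ellipticity enables model-free value function approximation. arXiv:2602.06930, 2026.
- Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2008.
- Sabbioni, L. et al. Simultaneously updating all persistence values in reinforcement learning. *AAAI*, 2023.
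- Tallec, C., Blier, L., and Ollivier, Y. Making deep Q-learning methods robust to time discretization. *ICML*, 2019.
- Todorov, E. Linearly-solvable Markov decision problems. *NIPS*, 2006.
- Tsybakov, A. B. *Introduction to Nonparametric Estimation*. Springer, 2009.
- Zhang, Z. et al. Managing temporal resolution in continuous value estimation: a fundamental trade-off. *NeurIPS*, 2023.
- Zhong, T. and Ouyang, Y. The optimal cost of holding actions fixed in jump control. arXiv:2605.24878, 2026.

## A. Proofs and Derivations

Constants $c,C$ may change from line to line. Appendix A.2 uses Theorem 5.1, whose proof in Appendix A.3 does not depend on Appendix A.2.

### A.1 Proofs of Section 3

**Proof of Lemma 3.1.** The Bellman equation reads $Q_t=\Delta r+Pu_t=Gu_t+\Delta g_t$. Unrolling it over a holding interval gives $Q_\tau=hY_\tau+G^kV_{\tau+k}$. The last term does not depend on the action, so $V_\tau=hy_\tau+G^kV_{\tau+k}$. This gives the first two claims.

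Unrolling from step $t+1$ gives $u_t=\Delta\sum_{l\le q_t-2}G^lg_{t+1+l}+G^{q_t-1}V_{t+q_t}$. Substituting the recursion for $V$ yields (2). ∎

**Proof of Lemma 3.2.** Telescoping and Lemma 3.1 give, for any $k$-persistent $\pi$,
$$V_k^*(s)-V^\pi(s)=h\sum_\tau\mathbb E^\pi_s\big[y_\tau(S_\tau)-Y_\tau(S_\tau,A_\tau)\big].\tag{4}$$
For the greedy policy the bracket is at most $2f_\tau(S_\tau)$, where $f_\tau=\max_a|\widehat Y_\tau-Y_\tau|$ satisfies $\|f_\tau\|\le|\mathcal A|^{1/2}\delta$.

By Assumption 2.1 and Cauchy–Schwarz, for every action and every bounded $\varphi$,
$$P\varphi\le G\varphi+\kappa\sqrt{\Delta\operatorname{Var}_G\varphi}\le\sqrt{1+\kappa^2\Delta}\,\sqrt{G\varphi^2}.$$
Applying this successively to $\varphi=(G^jf_\tau^2)^{1/2}$, $j=0,\dots,\tau-1$, gives
$$\mathbb E^\pi_sf_\tau(S_\tau)\le e^{\kappa^2/2}\big(G^\tau f_\tau^2(s)\big)^{1/2}$$
for every policy. Taking the expectation over the batch proves the first claim. The second follows from Lemma 3.1 and $|\max_a\widehat Y_\tau-y_\tau|\le f_\tau$. ∎

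### A.2 Proofs of Section 4

**A family of instances.** Fix an action $a^\circ$. For $|f|\le1$, let $\mathcal M_f$ have $P=G$, $r(\cdot,a^\circ)=f$, $r=0$ for the other actions, and $R\sim\mathcal N(\Delta r,\Delta)$. Assumption 2.1 holds.

The Kullback–Leibler divergence between the batches of $\mathcal M_f$ and $\mathcal M_{f'}$ is $T\|f-f'\|_{L^2(\mu)}^2/(2|\mathcal A|)$. By Pinsker's inequality,
$$\|f-f'\|_{L^2(\mu)}^2\le1/T\ \Longrightarrow\ \text{every test between them has average error at least }1/4.\tag{5}$$

**Proof of Proposition 4.1.** Write $K=\frac1k\sum_{i<k}G^i$. Since $\bar\lambda_j$ is nonincreasing,
$$e_k^2=\max\Big\{\frac1T\sum_j\nu_j\bar\lambda_j^2:\ 0\le\nu_j\le1,\ \sum_j\nu_j\le T\Big\}.\tag{6}$$
In $\mathcal M_f$, the score of $a^\circ$ is $Kf$ and all other scores vanish. With a uniform initial state, (4) shows that the expected regret is
$$h\sum_\tau\int|Kf(s)|\ \mathbb P(\widehat\pi_\tau\text{ plays a suboptimal action at }s)\,\mu(\mathrm ds).\tag{7}$$

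*The prior.* In this proof let $c=1/4$. For a standard Gaussian vector $X=(X_j,X'_j)_j$, set
$$\Phi=\frac c{\sqrt T}\operatorname{Re}\sum_{j\le\min\{T,|\mathcal S|\}}(X_j+\mathrm iX'_j)\chi_j,\qquad f=\sin\Phi.$$
The field $\Phi$ is stationary. The Fourier coefficients of its covariance $\Sigma$ lie in $[0,c^2/T]$ and sum to $\sigma^2=\Sigma(0)\le c^2$.

The Gaussian identities
$$\mathbb Ef(s)f(s')=e^{-\sigma^2}\sinh\Sigma(s-s'),\qquad\mathbb Ef(s)\Phi(s')=e^{-\sigma^2/2}\Sigma(s-s')$$
show that the remainder $U=f-e^{-\sigma^2/2}\Phi$ has covariance $e^{-\sigma^2}(\sinh\Sigma-\Sigma)$. By convolution, the Fourier coefficients of the pointwise power $\Sigma^q$ lie in $[0,c^{2q}/T]$ and sum to at most $c^{2q}$. Hence (6) gives
$$\mathbb E(KU(s))^2\le e_k^2\sum_{q=3,5,\dots}\frac{c^{2q}}{q!}\le c^6e_k^2.$$

*A reflection.* Fix $s$. We have $K\Phi(s)=ce_k\zeta$, where $\zeta=\langle v,X\rangle$ for a unit vector $v$. The reflection $X^\dagger=X-2\zeta v$ preserves the law of $X$. Let $f^\dagger$ and $U^\dagger$ be the functions built from $X^\dagger$.

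Let $\mathcal E$ be the event that $1\le|\zeta|\le2$ and $|KU(s)|,|KU^\dagger(s)|\le ce_k/4$. This event is invariant under the reflection. By Chebyshev's inequality, $\mathbb P(\mathcal E)\ge0.27-32c^4\ge1/8$.

On $\mathcal E$, the numbers $Kf(s)$ and $Kf^\dagger(s)$ have opposite signs and magnitude at least $ce_k/4=e_k/16$. Also,
$$\|f-f^\dagger\|_{L^2(\mu)}\le2c|\zeta|/\sqrt T\le1/\sqrt T.$$
Playing $a^\circ$ at $s$ is thus a test to which (5) applies. The prior mean of the integrand in (7) is at least $\frac18\cdot\frac14\cdot\frac{e_k}{16}$, for every $s$ and $\tau$. ∎

**Proof of Theorem 4.1.**

*Lower bound.* For any $l$ with $\theta_l<\infty$, take $\nu_j=\lambda_j^l\min\{1,T/\theta_l\}$ in (6). Since $\bar\lambda_j^2\ge k^{-2}\sum_{i<k}(i+1)\lambda_j^i$,
$$e_k^2\ge\frac1{k^2}\sum_{i<k}(i+1)\frac{\theta_{i+l}}{\max\{T,\theta_l\}}.$$
In case (a), $l=0$ gives $e_k^2\ge\varepsilon_k^2/2$.

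In case (b), let $l$ be the first index in $[1,k]$ with $\theta_l\le T$, or $l=k$ if there is none. Then $\theta_l\ge cT$. For $l=1$ this follows from $H\ge T^{2/d}$, and for $l\ge2$ from $\theta_l\ge c\theta_{l-1}$.

For $i<l$ we have $\theta_{i+l}\ge c\theta_l$, so the ratio in the sum is at least a constant. For $i\ge l$ we have $\theta_l\le T$ and $\theta_{i+l}\ge c\theta_i$, so the ratio is at least $c\theta_i/T$. Thus $e_k\ge c\varepsilon_k$, and Proposition 4.1 applies.

*Upper bound.* The regret is at most $2$, so we may assume $\varepsilon_k<1/2$. Let $m$ be the first index with $\theta_m\le T$. By (3), it exists and $m/k\le\varepsilon_k$. Hence $B_m\le C\varepsilon_k$. Since $\theta_{\max\{i,m\}}\le\min\{T,\theta_i\}$, (H1) holds for every $\varepsilon\ge\varepsilon_k$.

Keeping only the terms of (H1) up to index $i$ shows that it always implies
$$\sqrt{\theta_i/T}\le\varepsilon/z_i\qquad(m\le i<k).\tag{8}$$
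It remains to verify (H2) with $\varepsilon=C\varepsilon_k$. Note that $\varepsilon\sqrt h/x_i\ge\varepsilon/z_i$.

If $T\ge|\mathcal S|$, then $m=0$, and (8) gives (H2) with $p=4$.

Otherwise (b) holds and $m\ge1$. Since $x_0=\Delta\le1/T\le\varepsilon_k^2$, we have $0\notin I$. There are two cases.

- If $d\le4$, then $\theta_i\le C\theta_{k-1}z_i^{-2}\le CT\varepsilon_k^2z_i^{-2}$ by (8). This gives (H2) with $p=4$.
- If $d>4$, then $\theta_m\le T$ gives $T^{-2/d}\le Cx_m\le2Ch\varepsilon_k$. Hence $\theta_i/T\le C(T^{-2/d}/x_i)^{d/2}\le(C\varepsilon_k/z_i)^{d/2}$. This gives (H2) with $p=d$.

Theorem 5.1 and Lemma 3.2 complete the proof. ∎

**Proof of Corollaries 4.1 and 4.2.** We have $\Theta_k=k^{-2}\sum_{i,i'<k}\theta_{i+i'}$. In case (a), the bound $\theta_{i+i'}\le\theta_{\max\{i,i'\}}$ gives $\Theta_k\le T\varepsilon_k^2$. Keeping only the pairs with $i+i'<k$ gives $\Theta_k\ge T\varepsilon_k^2/2$.

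In case (b), let $h_0=T^{-2/d}\ge\Delta$. Then $\min\{1,\theta_i/T\}\asymp\min\{1,(h_0/x_i)^{d/2}\}$. This includes $i=0$, because $\theta_0\ge\theta_1\ge cT$. Therefore
$$\varepsilon_k^2\asymp h^{-2}\int_0^hx\min\{1,(h_0/x)^{d/2}\}\,\mathrm dx,$$
and evaluating the integral gives the stated cases. ∎

**Proof of Remark 4.1.** Let $W$ be uniform on $\mathbb Z/N\mathbb Z\times\mathbb Z/2\mathbb Z$. Take $k=H\ge4$ and $T=H^2$, so that $\varepsilon_k\le\sqrt2/H$. Let $\psi(j,j')=(-1)^{j'}\sigma_j$, with independent uniform signs $\sigma_j$.

Give $a^\circ$ the transition density $1+\sqrt\Delta\,\psi(s')$ and the reward rate $\pm\psi(s)$, with one unknown global sign. The other actions have $P=G$ and $r=0$, and rewards are Gaussian as above. Assumption 2.1 holds. Holding $a^\circ$ earns $\pm(\Delta\psi(s)+(1-\Delta)\sqrt\Delta)$, which has the unknown sign and magnitude at least $\sqrt\Delta/4$.

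As $N\to\infty$, with probability tending to one, no sampled state shares its first coordinate with a sampled next state. On that event, flipping $\sigma_j$ at the sampled states shows that both global signs give the batch the same likelihood. Hence $\mathfrak R_k(T)\ge cH^{-1/2}$ for large $N$. ∎

### A.3 Proofs of Section 5

In this subsection, $C$ depends only on $\kappa,|\mathcal A|,p$, and **not on $\Lambda$**. At time $t$, sums over $l$ are restricted to $0\le l\le q_t-2$. Define the pointwise seminorm
$$[f]=\Delta^{-1/2}(\operatorname{Var}_Gf+\operatorname{Var}_{G^2}f)^{1/2}.$$
Assumption 2.1 gives $|Df|\le\kappa[f]$.

**Lemma A.1.** *For $l\ge0$ and bounded $f$,*
$$|DG^lf|^2\le\kappa^2x_l^{-1}G^{l+1}f^2,\qquad[G^lf]^2\le x_l^{-1}(G^{l+1}f^2+2G^{l+2}f^2).$$

*Proof.* Consider $f(s+W_1+\dots+W_{l+1})$ with independent increments. Its centered conditional expectations given the single increments are projections on $l+1$ mutually orthogonal subspaces. Each has squared norm $\operatorname{Var}_G(G^lf)(s)$. Bessel's inequality gives $\operatorname{Var}_G(G^lf)\le G^{l+1}f^2/(l+1)$.

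With $l+2$ increments, use $\lfloor(l+2)/2\rfloor\ge(l+1)/2$ disjoint pairs instead. This gives $\operatorname{Var}_{G^2}(G^lf)\le2G^{l+2}f^2/(l+1)$. Both claims follow. ∎

Let $\tau(t)=t-(t\bmod k)$, and introduce the weights
$$\rho_t=\sqrt{k/q_t},\qquad\omega_t=e^{\Lambda\Delta(2H-t-\tau(t))},\qquad w_t=\rho_t\omega_t,\qquad\eta=\Lambda^{-(1-\alpha)/2}.$$
We have $\rho_t\ge1$ and $1\le\omega_t\le e^{2\Lambda}$, and $\omega_t$ decreases in $t$. Since $\alpha\in[1/2,1)$, we have $\eta\ge\Lambda^{-1/4}$, and $\eta\to0$ as $\Lambda\to\infty$.

**Lemma A.2.** *The following bounds hold.*

*(i) If $c_l\ge0$ is nonincreasing, then $\sum_lc_l\rho_{t+1+l}\le3\rho_t\sum_lc_l$. Also, $\frac1k\sum_{i<k}\rho_iz_i^{-3/4}\le8$.*

*(ii) $\sum_l\Delta x_l^{-1/2}z_l^{-\alpha/2}w_{t+1+l}\le C\eta w_t$.*

*(iii) $h\sum_{\tau>t}x_{\tau-t-1}^{-1/2}\,\omega_\tau\le C\eta w_t$.*

*Proof.* (i) The sequence $\rho_{t+1+l}$ increases in $l$, and its average is at most $2\sqrt{k/(q_t-1)}\le3\rho_t$. The averages of $\rho_i$ and $z_i^{-3/4}$ over $i<k$ are at most $2$ and $4$. Both claims follow from Chebyshev's sum inequality.

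(ii) We have $\omega_{t+1+l}=e^{-\Lambda x_l}\omega_t$ and $z_l\ge x_l$. By (i), the sum is at most $3w_t\int_0^\infty x^{-(1+\alpha)/2}e^{-\Lambda x}\mathrm dx=C\eta w_t$.

(iii) If $\tau=\tau(t)+jk$ with $j\ge1$, then $x_{\tau-t-1}\ge jh/\rho_t^2$ and $\omega_\tau\le e^{-\Lambda jh}\omega_t$. So the sum is at most $w_t\int_0^\infty x^{-1/2}e^{-\Lambda x}\mathrm dx\le C\eta w_t$. ∎

**Lemma A.3.** *We have $|g_t|\le C\rho_t$ and $[u_t]\le C\rho_t$ everywhere, and $B_m\le Cm/k$.*

*Proof.* Let $J=\max_t\|g_t\|_\infty/w_t<\infty$. Then $|y_\tau|\le2J\omega_\tau$. Equation (2), Lemma A.1 and Lemma A.2(ii)–(iii) give $[u_t]\le C\eta Jw_t$. Hence $J\le1+C\eta J$.

Apply this with one fixed value of $\Lambda$, depending only on $\kappa$ and $p$, for which $C\eta\le1/2$. Then $J\le2$, and the first two claims follow. Their statements do not involve $\Lambda$.

For $m\ge1$, the function defining $B_m$ equals $m/k$ times the difference between the averages of $G^ig_{\tau+i}$ over $i<m$ and over $i\ge m$. Both averages are bounded by $C$, since $m\le k/2$. Finally, $B_0=0$. ∎

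We now introduce the norm used for the gains. We identify a function with the measure having that density with respect to $\mu$. Let each $X(\cdot,a)$ be a bounded random function plus finitely many atoms at sampled states. For $\theta_j<\infty$, define
$$N_j(X)=\sup_{s,a}\ \sup_{\psi:\,G^j\psi^2(s)\le1}\Big(\mathbb E\Big|\int G^j(s,s')\psi(s')X(\mathrm ds',a)\Big|^2\Big)^{1/2},$$
where the test functions $\psi$ are measurable and deterministic.

**Lemma A.4.** *Whenever the kernels involved have bounded densities:*

*(i) $\|G^jX\|\le N_j(X)$, and $N_j(X)\le\|X\|$ if $X$ is a function;*

*(ii) $N_j(DG^lX)\le\kappa x_l^{-1/2}N_{j+l+1}(X)$;*

*(iii) $\|[G^lX]\|\le Cx_l^{-1/2}N_{\lfloor l/2\rfloor}(X)$.*

*Proof.* (i) Take $\psi=1$ for the first claim, and use Cauchy–Schwarz for the second.

(ii) Fix $s,a$ and an admissible $\psi$. By Cauchy–Schwarz and Lemma A.1, for bounded $f$,
$$|G^j(\psi\,DG^lf)(s)|^2\le G^j|DG^lf|^2(s)\le\kappa^2x_l^{-1}G^{j+l+1}f^2(s).$$
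By the Riesz representation theorem, the linear functional $f\mapsto G^j(\psi\,DG^lf)(s)$ has $\mu$-almost everywhere the kernel $\kappa x_l^{-1/2}G^{j+l+1}(s,\cdot)\psi'$. Here $\psi'$ is deterministic and $G^{j+l+1}\psi'^2(s)\le1$. The sampled states avoid the exceptional null set almost surely, so this representation applies to $X$.

(iii) Write $G^lX=G^{\lceil l/2\rceil}(G^{\lfloor l/2\rfloor}X)$. Apply Lemma A.1, take expectations, and use (i). ∎

**Proof of Theorem 5.1.** By (H1), $T\varepsilon^2\ge1$. In every round $\varepsilon_\ell\le1$, so $4^{-\ell}n\ge\varepsilon^2n\ge1$. Setting $T_\ell=4^{-\ell}T$, we get $n_\ell\Delta\ge T_\ell/2$. The rounds use at most $n/3$ transitions in total. Since $p\ge4$, both (H1) and (H2) hold for $(T_\ell,\varepsilon_\ell)$ on the same set $I$.

*The induction.* For a pair $(T,\varepsilon)$, define the nonincreasing sequences
$$v_j=\sqrt{\theta_j/T}+\varepsilon z_j^{-3/4},\qquad\beta_i=\varepsilon z_i^{-\alpha/2}.$$
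Call $(t,i,j)$ *admissible* if $i,j\in I$, $i,j\le t\bmod k$, and $z_j\ge z_i/2$. Let $Z_\ell$ be the least $Z$ such that the output of round $\ell$ satisfies, with the pair $(T_\ell,\varepsilon_\ell)$,
$$N_j(\widehat g_t^{(i)}-g_t)\le Zw_t(v_j+\beta_i),\qquad\|\widehat Y_\tau-Y_\tau\|\le Z\omega_\tau\varepsilon\tag{9}$$
for all admissible triples and all $\tau$. We regard the initialization as round $L+1$. Since $\varepsilon_{L+1}>1$, Lemma A.3 gives $Z_{L+1}\le C$.

Fix a round $\ell$. In Steps 1–4, write $(T,\varepsilon)$ for $(T_\ell,\varepsilon_\ell)$. The estimates entering the round, denoted $\widetilde g$ and $\widetilde Y$, satisfy (9) with $Z=2Z_{\ell+1}$. Put $M=\sqrt\Lambda+\eta Z$.

*Step 1: the continuation.* By (2), $\widehat u_t^{(i)}-u_t=E_1+E_2-E_3$, where
$$E_1=\Delta\sum_{l\in\Omega_i}G^l(\widetilde g^{(l)}_{t+1+l}-g_{t+1+l}),\qquad E_2=h\sum_{\tau>t}G^{\tau-t-1}(\max_a\widetilde Y_\tau-y_\tau),$$
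$$E_3=\Delta\sum_{l\notin\Omega_i}G^lg_{t+1+l}.$$
Note that $\Omega_i=\{l:x_l>\Lambda\beta_i^2\}$. Lemmas A.1–A.3 give
$$\|[E_2]\|\le C\eta Zw_t\varepsilon,\qquad[E_3]\le C\rho_t\min\{1,\sqrt\Lambda\,\beta_i\}.\tag{10}$$

For $l\in\Omega_i$ we have $x_{\lfloor l/2\rfloor}\ge x_l/2>\varepsilon^2$, so $(t+1+l,\,l,\,\lfloor l/2\rfloor)$ is admissible. Lemma A.4(iii), (9) and (H2) give
$$\|[E_1]\|\le CZ\omega_t\sum_{l\in\Omega_i}\Delta\rho_{t+1+l}\Big((\varepsilon\sqrt h)^{p/4}x_l^{-1/2-p/4}+\varepsilon x_l^{-5/4}\Big).$$
For $\varsigma>1$, Lemma A.2(i) with $c_l=\Delta\max\{x_l,\Lambda\beta_i^2\}^{-\varsigma}$ yields
$$\sum_{l\in\Omega_i}\Delta\rho_{t+1+l}x_l^{-\varsigma}\le\frac{3\varsigma}{\varsigma-1}\,\rho_t(\Lambda\beta_i^2)^{1-\varsigma}.$$
Apply this with $\varsigma=1/2+p/4$ and $\varsigma=5/4$. Using $\alpha(p-2)=p-3$ and $\varepsilon\le\min\{1,\beta_i\}$, we obtain
$$\|[E_1]\|\le C\eta Zw_t(1+\gamma_i),\qquad\gamma_i=h^{p/8}\varepsilon^{1-p/4}z_i^{(p-3)/4}.$$
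Together with (10) and Lemma A.3, this gives
$$\sigma_t^{(i)}:=1+\|[\widehat u_t^{(i)}]\|\le CMw_t(1+\gamma_i).\tag{11}$$
The factor $\gamma_i$ may be large. However, for $j\in I$ with $z_j\ge z_i/2$, (H2) gives
$$\gamma_i\sqrt{\theta_j/T}\le\varepsilon z_i^{(p-3)/4}z_j^{-p/4}\le C\varepsilon z_j^{-3/4}.\tag{12}$$

*Step 2: the sampling error.* Given the earlier rounds, $\widehat g_t^{(i)}$ has mean $r+D\widehat u_t^{(i)}$. Thus
$$\widehat g_t^{(i)}-g_t=\xi_t^{(i)}+D(E_1+E_2-E_3),\tag{13}$$
where $\xi_t^{(i)}$ is conditionally centered.

Given also $(S,A)=(s,a)$, the bracket in Phase 2 has second moment at most
$$2\mathbb ER^2+2\operatorname{Var}_P\widehat u+2|P\widehat u-G\widehat u|^2\le C\Delta\big(1+[\widehat u]^2(s,a)\big),\qquad\widehat u=\widehat u_t^{(i)}.$$
Averaged over the earlier rounds, this is at most $C\Delta(\sigma_t^{(i)})^2$.

Take any finite family of pairs $(t,i)$ and deterministic functions $\varphi_{t,i}$. The transitions of the round are independent. Applying Minkowski's inequality to one transition, conditionally on $(S,A)$, gives
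$$\mathbb E\Big|\sum_{(t,i)}\int\varphi_{t,i}\,\mathrm d\xi_t^{(i)}(\cdot,a)\Big|^2\le\frac CT\int\Big(\sum_{(t,i)}\sigma_t^{(i)}|\varphi_{t,i}|\Big)^2\mathrm d\mu.\tag{14}$$

*Step 3: the new gains.* Let $(t,i,j)$ be admissible. Apply (14) to the single function $\varphi=G^j(s,\cdot)\psi$, which satisfies $\int\varphi^2\mathrm d\mu\le\theta_j$. By (11) and (12),
$$N_j(\xi_t^{(i)})\le C\sigma_t^{(i)}\sqrt{\theta_j/T}\le CMw_tv_j.$$
By Lemma A.4(i) and (10),
$$N_j(D(E_2-E_3))\le CMw_t\beta_i.\tag{15}$$
For $l\in\Omega_i$, the triple $(t+1+l,\,l,\,j+l+1)$ is admissible. Lemma A.4(ii) and (9), with Lemma A.2(ii) for the terms in $\beta_l$, give
$$N_j(DE_1)\le\kappa Z\sum_l\Delta x_l^{-1/2}w_{t+1+l}\,v_{j+l+1}+C\eta Zw_t\varepsilon.\tag{16}$$
Since $v_{j+l+1}\le v_j$, Lemma A.2(ii) bounds this by $C\eta Zw_t(v_j+\varepsilon)$. By (13), the new gains satisfy the first part of (9) with constant $CM$.

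*Step 4: the new scores.* Up to an error $B_m$, the difference $\widehat Y_\tau-Y_\tau$ equals
$$\frac1{k-m}\sum_{i=m}^{k-1}G^i(\widehat g^{(i)}_{\tau+i}-g_{\tau+i}),$$
and $k-m\ge k/2$. We bound the contributions of the terms in (13) in the norm $\|\cdot\|$.

By (14) and (11), the sampling errors contribute at most
$$\frac{CM\omega_\tau}{k\sqrt T}\sup_s\Big\|\sum_{i=m}^{k-1}\rho_i(1+\gamma_i)G^i(s,\cdot)\Big\|_{L^2(\mu)}.$$
Use $\rho_i(1+\gamma_i)\le\sqrt2+\rho_i(\mathbf 1_{\{i>k/2\}}+\gamma_i)$. For the constant part, (H1) gives
$$\Big\|\sum_{i=m}^{k-1}G^i(s,\cdot)\Big\|_{L^2(\mu)}^2=\sum_{i,i'=m}^{k-1}\theta_{i+i'}\le\sum_{i=m}^{k-1}(2i+1)\theta_i\le k^2T\varepsilon^2.$$
For the other part, use the triangle inequality and $\|G^i(s,\cdot)\|_{L^2(\mu)}\le\sqrt{\theta_i}$. By (8), which follows from (H1) alone, and by (12),
$$(\mathbf 1_{\{i>k/2\}}+\gamma_i)\sqrt{\theta_i/T}\le C\varepsilon z_i^{-3/4}.$$
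Lemma A.2(i) now shows that the sampling errors contribute at most $CM\omega_\tau\varepsilon$.

For the remaining terms, use $\|G^iX\|\le N_i(X)$ with $t=\tau+i$. Since $\varepsilon\le\beta_i\le\varepsilon z_i^{-3/4}$, the bound (15) and the last term of (16) contribute at most $CM\omega_\tau\varepsilon$, again by Lemma A.2(i).

In the sum in (16), group the pairs $(i,l)$ by $j=i+l+1$. Their contribution is at most
$$\frac{CZ}k\sum_{j=m+1}^{k-1}w_{\tau+j}v_j\sum_{l<j}\Delta x_l^{-1/2}\le\frac{CZ\omega_\tau}k\sum_{j=m+1}^{k-1}\rho_jv_j\sqrt{j\Delta}\,e^{-\Lambda j\Delta}.$$
Here $v_j\le2\varepsilon/z_j$ by (8), and $\sqrt{j\Delta}\,e^{-\Lambda j\Delta}\le\Lambda^{-1/4}(j\Delta)^{1/4}\le\eta z_j^{1/4}$. Lemma A.2(i) bounds the display by $C\eta Z\omega_\tau\varepsilon$. Altogether,
$$\|\widehat Y_\tau-Y_\tau\|\le CM\omega_\tau\varepsilon+B_m.$$

*Step 5: contraction.* Let $\varepsilon$ again denote the input accuracy. Steps 3 and 4 show that
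$$Z_\ell\le C\sqrt\Lambda+B_m/\varepsilon+C\eta Z_{\ell+1}.$$
Fix $\Lambda$ so that $C\eta\le1/2$. Then $Z_1\le C\sqrt\Lambda+2B_m/\varepsilon$, which also holds if $L=0$. By (9), the output satisfies $\|\widehat Y_\tau-Y_\tau\|\le2e^{2\Lambda}Z_1\varepsilon$. This is the first claim of the theorem, and the second is in Lemma A.3. ∎

### A.4 Proofs of Section 6

**Proof of Theorem 6.1.** Let $J=\lceil8\log(2T|\mathcal K|)\rceil$. If $T<J+1$, the claim is trivial because $\varepsilon_k\ge T^{-1/2}$. Otherwise, form $J+1$ disjoint batches, each worth $\lfloor T/(J+1)\rfloor$ episodes.

Conditions (H1) and (H2) are preserved by $(T,\varepsilon)\mapsto(T/u^2,u\varepsilon)$ for $u\ge1$. So, by the proof of Theorem 4.1 and Lemma 3.2, PRI run on one part has expected regret and root-mean-square value error at most $\delta_k=C\sqrt J\,\varepsilon_k(T)$. When $\varepsilon_k\ge1/2$, any policy and the value estimate $0$ have the same guarantees.

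Let $\bar V_k$ be the median of the value estimates at $s$ from the first $J$ parts. By the inequalities of Chebyshev and Hoeffding, $|\bar V_k-V_k^*(s)|\le2\delta_k$ for all $k\in\mathcal K$, except with probability $|\mathcal K|e^{-J/8}\le1/(2T)$.

Choose $\widehat k$ to maximize $\bar V_k-3\delta_k$, and learn $\widehat\pi$ at persistence $\widehat k$ from the last part. On the good event, its conditional expected value is at least
$$V^*_{\widehat k}(s)-\delta_{\widehat k}\ge\bar V_{\widehat k}-3\delta_{\widehat k}\ge\bar V_k-3\delta_k\ge V_k^*(s)-5\delta_k$$
for every $k\in\mathcal K$. The other event costs at most $1/T\le\varepsilon_k$. ∎

**Lemma A.5.** *Consider a Lipschitz Gaussian model. Let $g'_t$ and $\rho'_t$ be the gains and weights at persistence $k'\in\{1,k\}$. For every multiple $\tau<H$ of $k$, there are $C$-Lipschitz functions $\bar g_\tau(\cdot,a)$ such that*
$$\|g'_t-\bar g_\tau\|_\infty\le C\sqrt h\,\rho'_t\qquad(\tau\le t<\tau+k).$$

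*Proof.* Primes refer to persistence $k'$. In model (1),
$$Du(s,a)=\int_0^1b(s,a)\cdot\nabla Gu\big(s+v\Delta b(s,a),a\big)\,\mathrm dv.\tag{17}$$
Differentiating the Gaussian density gives
$$\|\nabla G^{l+1}f\|_\infty\le Cx_l^{-1/2}\|f\|_\infty,\qquad\operatorname{Lip}(\nabla G^{l+1}f)\le Cx_l^{-1/2}\operatorname{Lip}f.$$
Since also $\|\nabla G^{l+1}f\|_\infty\le\operatorname{Lip}f$, we get $\operatorname{Lip}(DG^lf)\le Cx_l^{-1/2}\operatorname{Lip}f$ for $l<H$. The proof of Lemma A.3, with $\operatorname{Lip}$ in place of the supremum norm, then gives $\operatorname{Lip}g'_t\le C\rho'_t$ and $\operatorname{Lip}y'_{\tau'}\le C$.

Set $\Psi=h'\sum_{\tau'>\tau+k}G^{\tau'-\tau-k}y'_{\tau'}$. By the bounds above, $\nabla\Psi$ is bounded and Lipschitz with constant $C$.

By (2), $Gu'_t-G^{\tau+k-t}\Psi$ consists of the first sum in (2) and the terms with $t<\tau'\le\tau+k$, each with one more factor $G$. By Lemma A.2(i) and the bound on $x_{\tau'-t-1}$ in the proof of Lemma A.2(iii), its gradient is at most
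$$C\rho'_t\int_0^hx^{-1/2}\mathrm dx\le C\sqrt h\,\rho'_t.$$
Finally, $\nabla G^{\tau+k-t}\Psi(s+v\Delta b)$ is within $C\sqrt h$ of $\nabla\Psi(s)$. By (17), we may take $\bar g_\tau=r+b\cdot\nabla\Psi$. ∎

**Proof of Theorem 6.2.**

*Upper bound in (i).* Take $k'=1$ in Lemma A.5, and let $\pi$ be the $k$-persistent policy that is greedy with respect to $\bar g_\tau$. For $\tau\le t<\tau+k$,
$$\max_ag'_t(S_t,a)-g'_t(S_t,A_\tau)\le C\big(\sqrt h+\operatorname{dist}(S_t,S_\tau)\big),$$
which has mean at most $C\sqrt h$. The telescoping identity (4) at persistence $1$ holds for history-dependent policies as well. It gives $V_1^*-V_k^*\le C\sqrt h$.

With $k'=k$, the lemma gives $\|G^ig_{\tau+i}-\bar g_\tau\|_\infty\le C\sqrt h\,\rho_i$. Hence $B_m\le C\sqrt h$ for $m=\lfloor k/2\rfloor\ge1$.

Run PRI with this $m$, with $p=\max\{4,d\}$, and with $\varepsilon=C_1\sqrt h$ for a large constant $C_1$. Then $0\notin I$. The condition $F\le F^*$ means $h^{-d/2}\le Th$. It gives $\theta_m\le CTh$ and $\theta_i\le CTz_i^{-p/2}$ for $1\le i<k$. These imply (H1) and (H2). Theorem 5.1 and Lemma 3.2 give $\mathfrak L_k\le C\sqrt h$.

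*Lower bound in (i).* Use $\mathcal M_f$ with $f(s)=\cos(2\pi Ns_1)/(2\pi N)$ and $N=\lceil h^{-1/2}\rceil$. Then $Gf=\lambda f$, with $\lambda^i\le e^{-\pi^2}$ for $i\ge k/2$. For $k\ge2$, it follows that $\bar\lambda=\frac1k\sum_{i<k}\lambda^i\le3/4$. Hence
$$\int(V_1^*-V_k^*)\,\mathrm d\mu=(1-\bar\lambda)\int\max\{f,0\}\,\mathrm d\mu\ge c\sqrt h.$$

*Proof of (ii).* Divide the torus into $N^d$ equal cubes, with $N=\lceil T^{1/(d+2)}\rceil$. On each cube, let $f$ be the distance to the boundary times an independent uniform sign. Then $f$ is $1$-Lipschitz. Flipping one sign changes $f$ by at most $N^{-d-2}\le1/T$ in squared $L^2(\mu)$ norm.

In $\mathcal M_f$, the state trajectory is independent of the batch and of the signs. Condition on this trajectory. By (5), at every step the action disagrees with the sign of the current cube with probability at least $1/4$, whatever the persistence. From a uniform initial state, the expected loss is therefore at least
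$$\frac14\int|f|\,\mathrm d\mu\ge\frac cN\ge c'\,T^{-1/(d+2)}.\qquad∎$$
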